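# Convergence and sharp rates of an inexact operator splitting method for monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Li and Bnouhachem [J. Glob. Optim. **41**, 417–426 (2008)] proved that the residuals of an inexact operator splitting method for solvable, continuous, monotone variational inequalities tend to zero. For a fixed scaling parameter, we weaken their inexactness restriction to one with an arbitrarily large tolerance, and we strengthen the conclusion. In $R^n$ the errors are automatically summable, the iterates converge to a solution, and the residual is $o(k^{-1/2})$. The worst-case constant in the $O(k^{-1/2})$ bound is exponential in $n$. We also find the optimal dimension-free rate exponent, and show that the iterates can be unbounded in an infinite-dimensional Hilbert space. All these conclusions also hold for the original restriction with any admissible positive tolerance.

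**Keywords** Operator splitting method · Relative error · Convergence rate · Variational inequalities

**Mathematics Subject Classification** 65K15 · 90C33 · 47H05

## 1 Introduction

Given a nonempty closed convex set $\Omega\subset R^n$ and a continuous monotone mapping $F:R^n\to R^n$, we look for $u^*\in\Omega$ with

$$\mathrm{VI}(\Omega,F)\qquad \langle u-u^*,F(u^*)\rangle\ge0,\qquad\forall u\in\Omega. \tag{1}$$

Fix $\beta>0$ and let $P_\Omega$ be the Euclidean projection onto $\Omega$. The solutions of (1) are the zeros of the residual

$$e(u,\beta):=u-P_\Omega[u-\beta F(u)]. \tag{2}$$

We write $e^k=e(u^k,\beta)$. The Douglas–Peaceman–Rachford–Varga (DPRV) method [13,17], with relaxation factor $\gamma\in(0,2)$, takes as $u^{k+1}$ the zero of

$$\Theta_k(u):=u+\beta F(u)-u^k-\beta F(u^k)+\gamma e^k. \tag{3}$$

In practice this zero is only approximated. He, Liao and Wang [9] accept $u^{k+1}$ when

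$$\|\Theta_k(u^{k+1})\|\le\eta_k\|e^k\|,\qquad\sum_k\eta_k^2<\infty. \tag{4}$$

Li and Bnouhachem [11] introduced a restriction whose tolerance need not vanish:

$$\|\Theta_k(u^{k+1})\|\le\nu\|e^k-e^{k+1}\|,\qquad0<\nu<\frac{2-\gamma}2. \tag{5}$$

Their main result [11, Corollary 1] is that (5) implies $\|e^k\|\to0$. The proof is by contradiction. It gives no rate, and it does not show that $\{u^k\}$ converges or is bounded.

For the exact method, He and Yuan [10] proved $\|e^k\|=O(k^{-1/2})$, and Davis and Yin [3] obtained $o(k^{-1/2})$. The order $k^{-1/2}$ persists under weighted summability of the errors [12]. Halpern anchoring gives $O(1/k)$ when prescribed tolerances decay fast enough [19]. Relative error rules for DPRV-type methods were also studied in [5,7]. The relative error Douglas–Rachford methods in [1,2,4] have convergence or complexity guarantees, which rest on the extragradient step of [15]. These results do not cover (5), where no decay of the errors is prescribed and the approximate zero is used without correction.

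In this paper we accept $u^{k+1}$ whenever

$$\|\Theta_k(u^{k+1})+\kappa(e^k-e^{k+1})\|^2\le K\big[(1+\varepsilon_k)\|e^k\|^2-\|e^{k+1}\|^2\big], \tag{6}$$

where $K>0$ is arbitrary, $0\le\kappa<(2-\gamma)/2$, $\varepsilon_k\ge0$ and $\sum_k\varepsilon_k<\infty$. The simplest case is $\kappa=0$. The parameter $\kappa$ is included in order to obtain the exact exponent for (5). The comparison of the error with the decrease of the squared residual is suggested by [11, (31)], where it appears as a consequence of (5). Put

$$a=\frac{2-\gamma}2,\quad\chi=2\gamma(a-\kappa),\quad p=\frac K\chi,\quad m=\frac1{1+p},\quad E=\prod_{k\ge0}(1+\varepsilon_k). \tag{7}$$

We prove the following.

1. For suitable parameters, each of (4) and (5) implies (6) (Theorem 1).
2. Under (6), $\|e^k\|^2=O(k^{-m})$ with an explicit constant independent of $n$ (Theorem 2). Under (5) the exponent is $m=2s/(1+s)$, where $s=\sqrt{1-\nu^2/a^2}$.
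3. Under (6), in $R^n$, the errors are summable, $\{u^k\}$ converges to a solution, and $\|e^k\|=o(k^{-1/2})$. A bound of order $\exp(Cn)k^{-1/2}$ holds for every $k\ge1$ (Theorem 3 and Corollary 1).
4. The dimension-free exponent $m$ and the exponential dependence on $n$ cannot be improved, under either (5) or (6). In infinite dimension the iterates can be unbounded (Theorem 4).

The third statement is the main result. Its proof shows that well-separated long phases of the iteration have nearly orthogonal residuals, so that $R^n$ has room for only a few of them. The dimension-dependent length bound of Manselli and Pucci [14] for steepest descent curves is a precedent in spirit, although the argument here is different.

We assume throughout that the solution set $\Omega^*$ is nonempty. As in the analysis of [11], $\beta$ is constant. We fix any $u^*\in\Omega^*$ and set

$$d_0=\|(u^0-u^*)+\beta[F(u^0)-F(u^*)]\|.$$

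## 2 Preliminaries

We collect three known facts. The first two hold in every real Hilbert space. The first is essentially [11, Lemma 1].

**Lemma 1** *For any $\bar u,\tilde u$, let $w=(\bar u-\tilde u)+\beta[F(\bar u)-F(\tilde u)]$ and $g=e(\bar u,\beta)-e(\tilde u,\beta)$. Then*

$$\langle w,g\rangle\ge\|g\|^2\qquad\text{and}\qquad\|w\|\ge\|\bar u-\tilde u\|. \tag{8}$$

*Proof* Let $d=\bar u-\tilde u$ and $f=w-d$, so that $\langle d,f\rangle\ge0$. This gives the second inequality. Firm nonexpansiveness of $P_\Omega$ gives $\langle g-f,d-g\rangle\ge0$, that is, $\langle w,g\rangle\ge\|g\|^2+\langle d,f\rangle$. □

We call (1) a *skew problem* if $\Omega$ is the whole space and $F$ is bounded, linear and skew-adjoint. In that case $g=f$ and $\langle d,f\rangle=0$, so the first inequality in (8) is an equality.

For any sequence $\{u^k\}$ we use the notation

$$z^k=(u^k-u^*)+\beta[F(u^k)-F(u^*)],\qquad\theta^k=\Theta_k(u^{k+1}),$$

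$$\Delta^k=e^{k+1}-e^k,\qquad r_k=\|e^k\|,\qquad h_k=\langle z^k,e^k\rangle.$$

Then $\|z^0\|=d_0$, and (3) reads

$$z^{k+1}=z^k-\gamma e^k+\theta^k. \tag{9}$$

The next estimates underlie Theorems 2 and 3 of [11].

**Lemma 2** *Every sequence $\{u^k\}$ satisfies*

$$h_k\ge r_k^2,\qquad r_k\le\|z^k\|,\qquad\|u^k-u^*\|\le\|z^k\|, \tag{10}$$

$$\|z^k-\gamma e^k\|^2\le\|z^k\|^2-2a\gamma h_k,\qquad\|z^{k+1}\|\le\|z^k\|+\|\theta^k\|, \tag{11}$$

$$a\|\Delta^k\|^2-\langle\theta^k,\Delta^k\rangle\le\frac\gamma2(r_k^2-r_{k+1}^2). \tag{12}$$

*For a skew problem, (12) is an equality.*

*Proof* Lemma 1 for $u^k$ and $u^*$ gives (10). Expanding the square and using (9) and (10) gives (11). Lemma 1 for $u^{k+1}$ and $u^k$ gives $\langle\theta^k-\gamma e^k,\Delta^k\rangle\ge\|\Delta^k\|^2$, with equality for a skew problem. Substituting $2\langle e^k,\Delta^k\rangle=r_{k+1}^2-r_k^2-\|\Delta^k\|^2$ yields (12). □

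The dimension enters our estimates only through the following inequality, which is the one behind the Welch bound [18].

**Lemma 3** *For a finite family $\{S_j\}$ of symmetric $n\times n$ matrices,*

$$\Big(\sum_j\operatorname{tr}S_j\Big)^2\le n\sum_{i,j}\operatorname{tr}(S_iS_j).$$

*Proof* Apply the Cauchy–Schwarz inequality to the eigenvalues of $\sum_jS_j$. □

## 3 The relaxed method and its convergence

The *relaxed method* starts from any $u^0$ and takes as $u^{k+1}$ any point satisfying (6). If a solution is reached, the sequence is continued as a constant. In the notation of Sect. 2, the restriction is

$$\|\xi^k\|^2\le KR_k,\qquad\xi^k:=\theta^k-\kappa\Delta^k,\qquad R_k:=(1+\varepsilon_k)r_k^2-r_{k+1}^2. \tag{13}$$

We first compare it with the earlier restrictions. Theorems 1 and 2 hold in every real Hilbert space.

**Theorem 1** (i) *Let $0<\nu<a$ and $s=\sqrt{1-\nu^2/a^2}$. Then (5) implies (6) with*

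$$\kappa=a(1-s),\qquad K=\gamma\kappa,\qquad\varepsilon_k=0.$$

*For these parameters $\chi=s\gamma(2-\gamma)$ and $m=2s/(1+s)$, and on skew problems (5) and (6) are equivalent.*

(ii) *For every $K>0$, (4) implies (6) with $\kappa=0$ and $\varepsilon_k=\eta_k^2\big(K^{-1}+(2a\gamma)^{-1}\big)$.*

*Proof* (i) Since $\nu^2=2a\kappa-\kappa^2$,

$$\|\theta^k-\kappa\Delta^k\|^2=\|\theta^k\|^2-\nu^2\|\Delta^k\|^2+2\kappa\big(a\|\Delta^k\|^2-\langle\theta^k,\Delta^k\rangle\big).$$

By (12), the last term is at most $\gamma\kappa(r_k^2-r_{k+1}^2)$, with equality on skew problems. This proves the implication and the equivalence. The values of $\chi$ and $m$ follow from (7).

(ii) The left side of (12) is at least $-\|\theta^k\|^2/(4a)$. Hence $r_{k+1}^2\le r_k^2+\eta_k^2r_k^2/(2a\gamma)$, and so $KR_k\ge\eta_k^2r_k^2\ge\|\theta^k\|^2$. □

The relaxation is strict. Take $n=1$, $\Omega=\{0\}$, $F=0$ and $u^k=q^k$ with $0<q<1$. Then $e^k=q^k$ and $\theta^k=(q-1+\gamma)q^k$. Thus (6) holds with $\kappa=\varepsilon_k=0$ and $K$ large, while (4) and (5) both fail for $q$ close to 1.

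The next theorem gives a rate for the last iterate that does not depend on the dimension.

**Theorem 2** *If $\{u^k\}$ satisfies (6), then*

$$\|e^k\|^2\le\frac{E\,d_0^2}{\chi\,(k+1)^m},\qquad\forall k\ge0. \tag{14}$$

*In particular, under (5),*

$$\|e^k\|^2\le\frac{d_0^2}{s\gamma(2-\gamma)\,(k+1)^{2s/(1+s)}}. \tag{15}$$

*Proof* Let $y^k=z^k-\kappa e^k$. By (9),

$$y^{k+1}=y^k-\gamma e^k+\xi^k. \tag{16}$$

From $h_k\ge r_k^2$ we obtain $\|y^0\|\le d_0$ and

$$0\le\|y^k-\gamma e^k\|^2=\|y^k\|^2-2\gamma(h_k-\kappa r_k^2)+\gamma^2r_k^2\le\|y^k\|^2-\chi r_k^2. \tag{17}$$

Define

$$t_k=(1+p)k,\qquad U_k=\frac{\|y^k\|^2+t_k\chi r_k^2}{t_k+1}.$$

Then $U_0\le d_0^2$, and (17) gives $\chi r_k^2\le U_k$. Put $t=t_k+1$, so that $t+p=t_{k+1}$. Young's inequality applied to (16), together with (13) and (17), yields

$$\begin{aligned}\|y^{k+1}\|^2&\le\Big(1+\frac pt\Big)\|y^k-\gamma e^k\|^2+\Big(1+\frac tp\Big)\|\xi^k\|^2\\&\le\frac{t_{k+1}}t\big(\|y^k\|^2-\chi r_k^2\big)+t_{k+1}\chi\big[(1+\varepsilon_k)r_k^2-r_{k+1}^2\big].\end{aligned}$$

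After rearrangement this becomes

$$(t_{k+1}+1)U_{k+1}\le t_{k+1}(U_k+\varepsilon_k\chi r_k^2)\le t_{k+1}(1+\varepsilon_k)U_k.$$

Since $0<m<1$, we have $(t_i+1)/t_i=1+m/i\ge(1+1/i)^m$ for $i\ge1$. Therefore $U_k\le Ed_0^2(k+1)^{-m}$, which proves (14). Theorem 1(i) then gives (15). □

As $\nu\to0$, (15) becomes the bound of [10] for the exact method.

For the rest of this section the space is $R^n$ and $\{u^k\}$ satisfies (6). The letters $C$ and $C_0$ denote positive constants that depend only on $\gamma,\kappa,K,E$, and $C$ may change from line to line.

Set $\bar r_k^2=r_k^2\prod_{i\ge k}(1+\varepsilon_i)$. Then

$$r_k\le\bar r_k\le\sqrt E\,r_k,\qquad\bar r_k^2-\bar r_{k+1}^2\ge R_k\ge0.$$

By Theorem 2, $\bar r_k$ decreases to zero. From (12),

$$(a-\kappa)\|\Delta^k\|^2\le\frac\gamma2R_k+\|\xi^k\|\|\Delta^k\|.$$

With (13) this gives $\|\Delta^k\|^2\le CR_k$. Since $\theta^k=\xi^k+\kappa\Delta^k$, it follows that

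$$\|\Delta^k\|^2+\|\theta^k\|^2\le C(\bar r_k^2-\bar r_{k+1}^2). \tag{18}$$

In particular $\Delta^k=\theta^k=0$ whenever $r_k=0$. If $r_0=0$ the sequence is constant, so we assume $r_0>0$.

We group the iterations by the size of the residual. For $j\ge0$ let

$$\rho_j=2^{-j}\bar r_0,\qquad W_j=\{k:\rho_j/2<\bar r_k\le\rho_j\},\qquad N_j=|W_j|.$$

The sets $W_j$ are finite, possibly empty, intervals of integers. They partition $\{k:r_k>0\}$ in increasing order. Define

$$\ell_j=\rho_j\sqrt{N_j},\qquad D_j=d_0+\sum_{i<j}\ell_i,\qquad\delta_j=\frac{\ell_j}{D_j}.$$

Since $r_0\le d_0\le D_j$, we have

$$D_{j+1}=(1+\delta_j)D_j,\qquad\rho_j\le\sqrt E\,2^{-j}D_j. \tag{19}$$

Our aim is to prove $\sum_j\delta_j\le Cn$. Within one set $W_j$ the relative errors have a bounded sum of squares. We can therefore use there the argument of He [8], which also appears in [11, Theorem 3].

**Lemma 4** *For every nonempty $W_j$,*

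$$\sum_{k\in W_j}\big(\|\Delta^k\|^2+\|\theta^k\|^2\big)\le C\rho_j^2,\qquad\sum_{k\in W_j}\big(\|\Delta^k\|+\|\theta^k\|\big)\le C\ell_j, \tag{20}$$

$$\max_{k\in W_j}\big(\|z^k\|+\|z^{k+1}\|\big)\le CD_j,\qquad\sum_{k\in W_j}h_k\le CD_j^2, \tag{21}$$

$$\delta_j\le C_0,\qquad\Big\|\sum_{k\in W_j}e^k\Big\|\le CD_j. \tag{22}$$

*Proof* Summing (18) gives the first inequality in (20), and the Cauchy–Schwarz inequality gives the second. By (11) and (20), the first index $k'$ of $W_j$ satisfies

$$\|z^{k'}\|\le d_0+\sum_{k<k'}\|\theta^k\|\le CD_j.$$

For $k\in W_j$, (9) and (11) give

$$\|z^{k+1}\|^2\le\|z^k\|^2-2a\gamma h_k+2\|z^k\|\|\theta^k\|+\|\theta^k\|^2.$$

We use $2\|z^k\|\|\theta^k\|\le a\gamma r_k^2+\|z^k\|^2\|\theta^k\|^2/(a\gamma r_k^2)$ and (10) to obtain

$$\|z^{k+1}\|^2+a\gamma h_k\le(1+\zeta_k)\|z^k\|^2,\qquad\zeta_k=\Big(1+\frac1{a\gamma}\Big)\frac{\|\theta^k\|^2}{r_k^2}. \tag{23}$$

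On $W_j$ we have $r_k^2\ge\rho_j^2/(4E)$, so $\sum_{k\in W_j}\zeta_k\le C$ by (20). Iterating (23) from $k'$ gives the first inequality in (21). Summing (23) then gives the second.

Finally, $\ell_j^2\le4E\sum_{k\in W_j}r_k^2\le CD_j^2$ by (10) and (21), so $\delta_j\le C_0$. Summing (9) over $W_j$ and using (20) and (21) bounds $\|\sum_{k\in W_j}e^k\|$ by $C(D_j+\ell_j)\le CD_j$. □

For nonempty $W_j$, the directions of the residuals are recorded in the matrix

$$S_j=\frac1{N_j\rho_j^2}\sum_{k\in W_j}e^k(e^k)^T.$$

These matrices satisfy

$$\operatorname{tr}S_j\ge\frac1{4E},\qquad\operatorname{tr}(S_iS_j)=\frac1{N_iN_j\rho_i^2\rho_j^2}\sum_{k\in W_i}\sum_{l\in W_j}\langle e^k,e^l\rangle^2\le1. \tag{24}$$

The following lemma is the key step. It uses monotonicity between iterates that are far apart in time.

**Lemma 5** *Let $0<\delta\le C_0$, $i<j$ and $\delta_i,\delta_j\ge\delta$. Then*

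$$\operatorname{tr}(S_iS_j)\le C\delta^{-2}\big(2^{-i/2}+2^{-(j-i)/2}\big). \tag{25}$$

*Proof* Let $\mathrm{Av}$ denote the average over $(k,l)\in W_i\times W_j$. Put $x_{kl}=\langle e^k,z^l\rangle$ and $\tau=2^{-i}+2^{-(j-i)}$. By (19), for $t\in\{i,j\}$,

$$\frac{D_t}{N_t}=\frac{\rho_t^2}{\delta_t^2D_t}\le C\delta^{-2}2^{-t}\rho_t. \tag{26}$$

We first show that $x_{kl}$ is small on average. Lemma 1 gives $\langle z^k-z^l,e^k-e^l\rangle\ge0$. Hence, by (21),

$$x_{kl}\le h_k+h_l-\langle e^l,z^k\rangle\le h_k+h_l+C\rho_jD_i.$$

The last expression is nonnegative, so it also bounds the positive part $x_{kl}^+$. Moreover, by (21) and (22),

$$|\mathrm{Av}\,x_{kl}|=\Big|\Big\langle\frac1{N_i}\sum_{k\in W_i}e^k,\ \frac1{N_j}\sum_{l\in W_j}z^l\Big\rangle\Big|\le C\frac{D_iD_j}{N_i}.$$

Using $|x|=2x^+-x$, (21), $D_i\le D_j$, and then (26) and $\delta\le C_0$, we get

$$\mathrm{Av}|x_{kl}|\le CD_j\Big(\frac{D_i}{N_i}+\frac{D_j}{N_j}+\rho_j\Big)\le C\delta^{-2}\tau\rho_iD_j.$$

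Since $|x_{kl}|\le C\rho_iD_j$, it follows that

$$\mathrm{Av}\,x_{kl}^2\le C\delta^{-2}\tau\rho_i^2D_j^2. \tag{27}$$

We now pass from $z^l$ to $e^l$. Write $W_j=\{l_0,\dots,l_1\}$, fix $k\in W_i$, and let $v=e^k$. By (9), $\gamma e^l=z^l-z^{l+1}+\theta^l$. Summation by parts gives

$$\begin{aligned}\gamma\sum_{l\in W_j}\langle v,e^l\rangle^2={}&\langle v,e^{l_0}\rangle\langle v,z^{l_0}\rangle-\langle v,e^{l_1}\rangle\langle v,z^{l_1+1}\rangle+\sum_{l\in W_j}\langle v,e^l\rangle\langle v,\theta^l\rangle\\&+\sum_{l=l_0+1}^{l_1}\langle v,\Delta^{l-1}\rangle x_{kl}.\end{aligned}$$

By Lemma 4, each of the first three terms on the right is at most $C\rho_i^2\rho_jD_j$ in absolute value. By (20) and the Cauchy–Schwarz inequality, the last term is at most $C\rho_i\rho_j(\sum_{l\in W_j}x_{kl}^2)^{1/2}$. Divide by $N_j\rho_i^2\rho_j^2$ and average over $k\in W_i$. Concavity of the square root gives

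$$\operatorname{tr}(S_iS_j)\le C\frac{D_j}{N_j\rho_j}+C\frac{(\mathrm{Av}\,x_{kl}^2)^{1/2}}{\rho_i\ell_j}.$$

By (26), (27) and $\ell_j\ge\delta D_j$, the right side is at most $C\delta^{-2}(2^{-j}+\sqrt\tau)$. This implies (25). □

We can now show that the errors are summable.

**Theorem 3** *Let $\{u^k\}\subset R^n$ satisfy (6). There is a constant $C$, depending only on $\gamma,\kappa,K,E$, such that*

$$\sum_{k=0}^\infty\|\Theta_k(u^{k+1})\|+\sum_{k=0}^\infty\|e^{k+1}-e^k\|+\Big(\sum_{k=0}^\infty\|e^k\|^2\Big)^{1/2}\le\exp(Cn)\,d_0. \tag{28}$$

*Proof* Fix $\delta\in(0,C_0]$. Let $\mathcal J$ be any finite set of $M\ge1$ indices $j$ with $\delta_j\ge\delta$. By (24) and (25), for each $j\in\mathcal J$,

$$\sum_{i\in\mathcal J,\ i<j}\operatorname{tr}(S_iS_j)\le2\sum_{t=0}^\infty\min\{1,C\delta^{-2}2^{-t/2}\}\le C\Big(1+\log\frac{C_0}\delta\Big).$$

Lemma 3 and (24) therefore give

$$\Big(\frac M{4E}\Big)^2\le n\sum_{i,j\in\mathcal J}\operatorname{tr}(S_iS_j)\le CnM\Big(1+\log\frac{C_0}\delta\Big).$$

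Thus at most $Cn(1+\log(C_0/\delta))$ indices satisfy $\delta_j\ge\delta$. Since $0\le\delta_j\le C_0$ for every $j$,

$$\sum_j\delta_j=\int_0^{C_0}\big|\{j:\delta_j\ge\delta\}\big|\,d\delta\le Cn.$$

By (19),

$$d_0+\sum_j\ell_j=d_0\prod_j(1+\delta_j)\le\exp(Cn)\,d_0.$$

By (20) and $\sum_kr_k^2\le\sum_j\ell_j^2$, the left side of (28) is at most $C\sum_j\ell_j$. Enlarging $C$ completes the proof. □

The convergence of the method follows.

**Corollary 1** *Let $\{u^k\}\subset R^n$ satisfy (6), or in particular (5). Then $\{u^k\}$ converges to a solution of $\mathrm{VI}(\Omega,F)$, and $\|e^k\|=o(k^{-1/2})$. Moreover, for all $k\ge0$,*

$$\|u^k-u^*\|\le\exp(Cn)\,d_0,\qquad\|e^k\|\le\frac{\exp(Cn)\,d_0}{\sqrt{k+1}}. \tag{29}$$

*Here $C$ depends only on $\gamma,\kappa,K,E$, and under (5) only on $\gamma,\nu$.*

*Proof* The first bound follows from (10), (11) and (28). Hence $\{u^k\}$ has a cluster point $\bar u$. Since $e^k\to0$ and $e(\cdot,\beta)$ is continuous, $\bar u\in\Omega^*$. Define $z^k$ with $\bar u$ in place of $u^*$. For $l\ge k$, (10) and (11) give

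$$\|u^l-\bar u\|\le\|z^k\|+\sum_{i\ge k}\|\theta^i\|.$$

Along a subsequence with $u^k\to\bar u$, the right side tends to zero by (28) and the continuity of $F$. Therefore $u^l\to\bar u$.

The sequence $\{\bar r_k^2\}$ is non-increasing, so $(k+1)r_k^2\le\sum_i\bar r_i^2\le E\sum_ir_i^2$. With (28) this gives the second bound. Likewise $kr_k^2\le2\sum_{i\ge k/2}\bar r_i^2\to0$. □

## 4 Implementation details and worst-case examples

We first explain how (6) is used. We then construct examples showing that the estimates of Sect. 3 are sharp.

### 4.1 Implementation details

Like (5), the test (6) needs one value of $F$ and one projection at each trial point. It requires no Lipschitz constant.

**Algorithm** Choose $\gamma\in(0,2)$, $\beta>0$, $K>0$, a positive summable sequence $\{\varepsilon_k\}$ and $u^0\in R^n$. Set $k=0$.

Step 1. Stop if $\|e^k\|$ is within the required accuracy.

Step 2. Run a convergent solver on $\Theta_k(u)=0$ until a trial point $u$ satisfies

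$$\|\Theta_k(u)\|^2+K\|e(u,\beta)\|^2\le K(1+\varepsilon_k)\|e^k\|^2.$$

Set $u^{k+1}=u$, increase $k$ by one and return to Step 1.

Step 2 always ends after finitely many trials. Indeed, $\Theta_k$ is continuous and strongly monotone, so it has a unique zero $\hat u$. By (12), $\|e(\hat u,\beta)\|\le\|e^k\|$. Since $\varepsilon_k\|e^k\|^2>0$, the test holds strictly at $\hat u$, and hence in a neighborhood of $\hat u$.

*Remark 1* If $\beta$ is changed finitely many times, as in [11], our results apply from the last change onward. We do not treat infinitely many changes of $\beta$, which the self-adaptive method of [9] permits.

### 4.2 Worst-case examples

Planar rotations are known to be extremal for the exact proximal point method [6]. We superpose rotations of many speeds and let each error enlarge the vector $y^k-\gamma e^k$ in (16).

**Theorem 4** *Fix admissible $\gamma,\beta,\kappa,K$ and let $\varepsilon_k=0$. There is a constant $c>0$, depending only on $\gamma,\kappa,K$, with the following property. In each case below there exist a skew problem, with $\|\beta F\|\le1$ and unique solution $0$, and a sequence satisfying (6), with $d_0>0$, for which the stated bounds hold.*

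(i) *In an infinite-dimensional separable Hilbert space, for all $k\ge1$,*

$$\|e^k\|^2\ge c\,d_0^2k^{-m},\qquad\|u^k\|^2\ge c\,d_0^2k^{1-m}. \tag{30}$$

(ii) *For any given $N\ge1$, in $R^n$ with some $n\le N+3$, the bounds (30) hold for $1\le k\le N$.*

(iii) *For any given even $n\ge4$, in $R^n$, some index $N\ge1$ satisfies*

$$N\|e^N\|^2\ge c\exp(cn)\,d_0^2,\qquad\|u^N\|^2\ge c\exp(cn)\,d_0^2.$$

*The same statements hold for (5), with $m=2s/(1+s)$ and $c$ depending only on $\gamma,\nu$.*

*Proof* The last sentence follows from the equivalence in Theorem 1(i). The three examples come from one construction. In this proof $c$ denotes positive constants depending only on $\gamma,\kappa,K$.

Note that $0<1-\kappa\le1$ and $\chi=(1-\kappa)^2-(1-\kappa-\gamma)^2$. Hence

$$\lambda_0:=\frac\chi{1+(1-\kappa)^2}\le\frac12.$$

For $\lambda\in(0,\lambda_0]$ define $\omega=\omega(\lambda)\in(0,1]$ and $T=T(\lambda)\in\mathbb C$ by

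$$\lambda=\frac{\chi\omega^2}{1+(1-\kappa)^2\omega^2},\qquad T=\frac{1+\mathrm i(1-\kappa-\gamma)\omega}{1+\mathrm i(1-\kappa)\omega}.$$

Then $|T|^2=1-\lambda$.

Let $\pi$ be a nonzero finite positive measure on $(0,\lambda_0]$, and regard $L^2(\pi;\mathbb C)$ as a real Hilbert space. It is isometric to $R^{2J}$ when $\pi$ consists of $J$ atoms. Let $\Omega$ be the whole space and $\beta F(u)=\mathrm i\omega u$. This is a skew problem with $\|\beta F\|\le1$ and unique solution $0$.

Given numbers $\mu_k\ge0$, set

$$\Pi_k=\prod_{t<k}(1+\mu_t),\qquad u^k=\frac{\Pi_kT^k}{1+\mathrm i(1-\kappa)\omega},\qquad M_{k,q}=\int\lambda^q(1-\lambda)^k\,d\pi.$$

Then $e^k=\mathrm i\omega u^k$ and $z^k=(1+\mathrm i\omega)u^k$. Thus $y^k=z^k-\kappa e^k=\Pi_kT^k$ and $y^k-\gamma e^k=Ty^k$. By (16), $\xi^k=\mu_k\Pi_kT^{k+1}$. Consequently $\|\xi^k\|^2=\mu_k^2\Pi_k^2M_{k+1,0}$ and

$$\chi r_k^2=\Pi_k^2M_{k,1},\qquad\|u^k\|^2\ge\tfrac12\Pi_k^2M_{k,0},\qquad0<d_0^2\le2M_{0,0}. \tag{31}$$

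Restriction (13) becomes

$$\mu_k^2M_{k+1,0}\le p\big[M_{k,1}-(1+\mu_k)^2M_{k+1,1}\big].$$

Since $M_{k,1}-M_{k+1,1}=M_{k,2}$ and $M_{k+1,q}\le M_{k,q}$, it suffices that

$$\mu_k^2M_{k,0}+p(2\mu_k+\mu_k^2)M_{k,1}\le pM_{k,2}. \tag{32}$$

This holds whenever $\mu_k=0$.

(i) Let $b=1-m=p/(1+p)$ and $d\pi=\lambda^{b-1}d\lambda$ on $(0,\lambda_0]$. The number $M_{k,q}$ differs from the beta integral $B(b+q,k+1)$ by at most $(1-\lambda_0)^k/b$. Hence

$$M_{k,q}=\Gamma(b+q)\,k^{-b-q}\big(1+O(1/k)\big),\qquad q=0,1,2. \tag{33}$$

Take $\mu_k=x_k/k$ with $x_k=b(1-k^{-1/2})$. After division by $\Gamma(b)k^{-b-2}$, the right side of (32) is $pb(b+1)+O(1/k)$, and the left side is $x_k^2+2pbx_k+O(1/k)$. The choice of $b$ gives $b^2+2pb^2=pb(b+1)$, so

$$x_k^2+2pbx_k\le(1-k^{-1/2})\,pb(b+1).$$

Thus (32) holds for all $k\ge k_0$, where $k_0\ge1$ depends only on $\gamma,\kappa,K$. For $k<k_0$ take $\mu_k=0$ instead. Since $\log(1+\mu_k)=b/k+O(k^{-3/2})$, we have $\Pi_k\ge ck^b$. Now (30) follows from (31), (33) and the positivity of the $M_{k,q}$.

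(ii) Replace the measure in (i) by its Gauss quadrature rule with $J=\lceil N/2\rceil+1$ nodes. This rule has distinct nodes in $(0,\lambda_0)$ and positive weights, and it is exact for polynomials of degree at most $2J-1$ [16, Sects. 3.3–3.4]. It therefore preserves $M_{k,q}$ whenever $k+q\le N+1$.

Keep $\mu_k$ as in (i) for $k<N$, and put $\mu_k=0$ for $k\ge N$. Then (32) holds for all $k$, and (31) gives (30) for $1\le k\le N$. The dimension is $2J\le N+3$.

(iii) Let $J=n/2$ and choose now

$$b=\frac p{448(1+3p)}<1.$$

Let $\pi$ have mass $\lambda_j^b$ at $\lambda_j=2^{-j}\lambda_0$ for $0\le j<J$. Put $k_0=\lceil1/\lambda_0\rceil$ and $N=\lfloor1/\lambda_{J-1}\rfloor$. Then $2\le k_0\le N$ and $N\ge2^J$.

For $k_0\le k\le N$, some node lies in $(1/(2k),1/k]$. Since $(1-1/k)^k\ge1/4$,

$$M_{k,q}\ge\tfrac1{32}k^{-b-q},\qquad q=0,1,2. \tag{34}$$

For $q=0,1$ we also have

$$M_{k,q}\le k^{-b-q}\sum_j(k\lambda_j)^{b+q}\exp(-k\lambda_j).$$

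The terms with $k\lambda_j\le1$ sum to at most $(1-2^{-b-q})^{-1}$. This is at most $2/b$ for $q=0$ and at most $2$ for $q=1$. The remaining terms sum to at most $12$, because $x^2\exp(-x)\le6/x$. Hence

$$M_{k,0}\le\frac{14}bk^{-b},\qquad M_{k,1}\le14k^{-b-1}.$$

Take $\mu_k=b/k$ for $k_0\le k<N$, and $\mu_k=0$ otherwise. For $k_0\le k<N$, the left side of (32) is at most

$$14b(1+3p)k^{-b-2}=\frac p{32}k^{-b-2},$$

so (32) follows from (34). Since $1+b/k\ge(1+1/k)^b$, we have $\Pi_N\ge(N/k_0)^b$. Also $d_0^2\le2M_{0,0}\le4/b$. By (31) and (34), both $Nr_N^2$ and $\|u^N\|^2$ are at least $cN^bd_0^2\ge c\,2^{bn/2}d_0^2$. □

Part (ii) shows that no bound with a constant independent of $n$ has a larger exponent than (14). Part (iii) shows that the exponential factor in (29) is necessary, and by (11) the same is true in (28). Part (i) shows that Corollary 1 fails in infinite dimension, even for weak convergence.

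*Remark 2* The experiments in [11] use $\gamma=1.5$ and $\nu=0.2$, so that $s=0.6$ and $m=3/4$. With these values and fixed $\beta$, the residual is $o(k^{-1/2})$ along every run in $R^n$. The worst case of $\|e^k\|/d_0$ over all dimensions has exact order $k^{-3/8}$.

## 5 Conclusions

For a fixed scaling parameter, the inexact DPRV method converges in $R^n$ as soon as each squared error is bounded by a fixed multiple, however large, of the decrease of the squared residual. No correction step is needed, and the residual is $o(k^{-1/2})$, as for the exact method. In particular, the iterates of the method of Li and Bnouhachem converge.

The cost of the inexactness appears in high dimension. The worst-case constant in the $k^{-1/2}$ bound is exponential in $n$, and the optimal dimension-free rate is $k^{-m/2}$. These results count outer iterations. We have not studied numerically how $K$ affects the total number of evaluations of $F$.

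## References

1. Alves, M.M., Geremia, M.: Iteration complexity of an inexact Douglas–Rachford method and of a Douglas–Rachford–Tseng's F-B four-operator splitting method for solving monotone inclusions. arXiv:1711.11551 (2017)
2. Alves, M.M., Lorenz, D.A., Naldi, E.: A general framework for inexact splitting algorithms with relative errors and applications to Chambolle–Pock and Davis–Yin methods. arXiv:2407.05893 (2024)
3. Davis, D., Yin, W.: Convergence rate analysis of several splitting schemes. In: Splitting Methods in Communication, Imaging, Science, and Engineering, pp. 115–163. Springer, Cham (2016)
4. Eckstein, J., Yao, W.: Relative-error approximate versions of Douglas–Rachford splitting and special cases of the ADMM. Math. Program. **170**, 417–444 (2018)
5. Ge, Z., Qian, G., Han, D.: Global convergence of an inexact operator splitting method for monotone variational inequalities. J. Ind. Manag. Optim. **7**, 1013–1026 (2011)
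6. Gu, G., Yang, J.: Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems. SIAM J. Optim. **30**, 1905–1921 (2020)
7. Han, D.: Inexact operator splitting methods with selfadaptive strategy for variational inequality problems. J. Optim. Theory Appl. **132**, 227–243 (2007)
8. He, B.S.: Inexact implicit methods for monotone general variational inequalities. Math. Program. **86**, 199–217 (1999)
9. He, B.S., Liao, L.-Z., Wang, S.L.: Self-adaptive operator splitting methods for monotone variational inequalities. Numer. Math. **94**, 715–737 (2003)
10. He, B.S., Yuan, X.M.: On the convergence rate of Douglas–Rachford operator splitting method. Math. Program. **153**, 715–722 (2015)
11. Li, M., Bnouhachem, A.: A modified inexact operator splitting method for monotone variational inequalities. J. Glob. Optim. **41**, 417–426 (2008)
12. Liang, J., Fadili, J., Peyré, G.: Convergence rates with inexact non-expansive operators. Math. Program. **159**, 403–434 (2016)
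13. Lions, P.L., Mercier, B.: Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal. **16**, 964–979 (1979)
14. Manselli, P., Pucci, C.: Maximum length of steepest descent curves for quasi-convex functions. Geom. Dedicata **38**, 211–227 (1991)
15. Solodov, M.V., Svaiter, B.F.: A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. Set-Valued Anal. **7**, 323–345 (1999)
16. Szegő, G.: Orthogonal Polynomials, 4th edn. American Mathematical Society, Providence (1975)
17. Varga, R.S.: Matrix Iterative Analysis. Prentice-Hall, Englewood Cliffs (1962)
18. Welch, L.R.: Lower bounds on the maximum cross correlation of signals. IEEE Trans. Inf. Theory **20**, 397–399 (1974)
19. Yang, L., Lan, H., Hou, D., Liang, L., Toh, K.-C.: An inexact Halpern-accelerated preconditioned generalized proximal point algorithm for the maximal monotone inclusion problem. arXiv:2610.05742 (2026)
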